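# Centroid inference from many marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the single-variable marginals of a joint distribution are known, maximum entropy inference returns their product. I ask what is returned by the centroid of the set of consistent distributions, the estimate of least expected squared error. For many variables the answer is explicit and far from independent. For binary spins, products of magnetizations are replaced by minima, with an error bound that holds at every system size and is asymptotically attained. For any finite alphabet and any marginals, a typical consistent distribution of $n$ variables agrees, on most sets of $o(n)$ variables, with a mixture of uniform distributions on nested boxes. This fixes its entropy to within $O(\log n)$, and it implies Zipf's law whenever the magnetizations are continuously spread. I also determine the limiting centroid when homogeneous pair correlations are prescribed.

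---

A recording from $n$ neurons fixes each cell's firing rate long before it fixes the probabilities of the $2^n$ joint firing patterns. The missing information is usually supplied by maximizing entropy [1]. Landy [2] proposed instead to treat all distributions consistent with the data as equally likely and to report their centroid, which minimizes the expected squared error. That work was motivated by neural populations, but it tested the method on random Gaussian constraints. Here I ask what the centroid predicts for a large population whose rates are known. The answer, given by equations (1)–(5) below, is that the units behave as if a single hidden variable controlled them all.

It is known that center of mass inference need not reproduce independence [3]. A random two-way integer table with given margins lies near the solution of a convex program, which can differ greatly from the product table [4] and can undergo phase transitions [5]. Random constraints have been treated by the replica method [6]. The closest study is that of Ferrari, Obuchi, and Mora [7], who examined the centroid numerically for small groups of retinal cells, with rates and pair correlations fixed. I know of no earlier determination of the centroid, or of its saddle point approximation, for a growing number of arbitrary marginals.

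The setting is as follows. Each of $n\ge3$ units takes a value in $\{1,\dots,q\}$, with $q\ge2$, so there are $N=q^n$ states $x$. Unit $j$ has a known marginal $\pi_j$, and its values are labeled so that $\pi_j(1)\ge\dots\ge\pi_j(q)>0$. This imposes $\mathcal C=n(q-1)$ constraints besides normalization. Let $p^*$ be uniformly distributed over the set $\mathcal S$ of distributions that satisfy them. I write $\mathbb E$ for the average over $p^*$, $c=\mathbb E p^*$ for the centroid, and $\langle\cdot\rangle$ for an average over states drawn from $c$.

The first result concerns $q=2$. Put $s_j=+1$ if $x_j=1$ and $s_j=-1$ otherwise, and write $s_A=\prod_{j\in A}s_j$. Number the units so that the magnetizations $m_j=\langle s_j\rangle$ satisfy $0\le m_1\le\dots\le m_n$. Then, for every nonempty set $A$ of units with smallest member $i$, and every $j<i$,

$$
0\le m_j-\langle s_js_A\rangle\le\frac{1-\langle s_A\rangle}{i-j},
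\qquad
\sum_{j<i}\big(m_j-\langle s_js_A\rangle\big)\le 1-\langle s_A\rangle . \tag{1}
$$

In particular, $\langle s_is_j\rangle$ lies within $1/|i-j|$ of $\min(m_i,m_j)$. Maximum entropy gives $m_im_j$.

The second result identifies the distribution behind these minima, for every $q$. Let $K_j:(0,1)\to\{1,\dots,q\}$ be the nondecreasing function that equals $a$ on an interval of length $a[\pi_j(a)-\pi_j(a+1)]$, where $\pi_j(q+1)=0$. Define the layered distribution

$$
p^L(x)=\int_0^1\prod_{j=1}^n\frac{\mathbf 1\{x_j\le K_j(u)\}}{K_j(u)}\,du . \tag{2}
$$

In words, one number $u$ is drawn, and each unit then chooses independently and uniformly among its $K_j(u)$ likeliest values. This distribution has the prescribed marginals. For $q=2$, spin $j$ is frozen at $+1$ if $u<m_j$ and is a fair coin otherwise, so the mean of $s_A$ is $\min_{j\in A}m_j$. Write $p_A$ for the marginal of $p$ on $A$. There is a constant $C_q$, depending only on $q$, such that for all marginals and all $1\le k\le n$,

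$$
\binom nk^{-1}\sum_{|A|=k}\mathbb E\,\big\|p^*_A-p^L_A\big\|_1\le C_q\,\frac kn . \tag{3}
$$

By convexity, the same bound holds with $c$ in place of $p^*$.

The third result concerns the whole distribution. Given $p^*$, a state $x$ drawn from $p^*$ can be coupled to a uniform $u\in(0,1)$ so that, averaging over all three,

$$
\mathbb E\,\Big|\log\frac1{p^*(x)}-\sum_j\log K_j(u)\Big|\le 2\log n+C_q . \tag{4}
$$

The Shannon entropy $S$ therefore satisfies

$$
\mathbb E\,\Big|S(p^*)-\sum_j\Lambda(\pi_j)\Big|\le2\log n+C_q,
\qquad \Lambda(\pi_j)=\int_0^1\log K_j(u)\,du . \tag{5}
$$

Here $\Lambda$ is the discrete layered entropy of Li [8], who traces it to Shannon.

To prove these statements, I start from the partition sum of Ref. [2], but do not approximate it. Write normalization and the constraints together as $\sum_xp(x)f_x=b$. The vector $f_x\in\mathbb R^{\mathcal C+1}$ lists the constant $1$ and the indicators $\mathbf 1\{x_j=a\}$ for $a\ge2$. Let $\mathcal Z(v)$ be the volume, in dimension $d=N-\mathcal C-1$, of $\{p\ge0:\sum_x p(x)f_x=v\}$. This function is homogeneous of degree $d$, and it is log-concave by the Brunn–Minkowski inequality. Translating $p(x)$ by $\theta\ge0$ shows that $\mathcal Z(v+\theta f_x)\ge\mathcal Z(v)$. It also shows that $p^*(x)\ge\theta$ with probability $\mathcal Z(b-\theta f_x)/\mathcal Z(b)$. Hence

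$$
c(x)=\frac1{\mathcal Z(b)}\int_0^\infty\mathcal Z(b-\theta f_x)\,d\theta . \tag{6}
$$

A theorem of Ball [9] states that if $g$ is log-concave and integrable, with $g(0)>0$, then $\Phi(v)=g(0)/\int_0^\infty g(\theta v)\,d\theta$ is convex and positively homogeneous. Apply this to $g(v)=\mathcal Z(b-v)$, cut off outside the ball of radius $\max_x|f_x|$. The cutoff has no effect on nonnegative combinations of the $f_x$, because normalization makes $\mathcal Z(b-v)$ vanish once their total weight exceeds one. Thus $\Phi(f_x)=1/c(x)$. Adding a nonnegative multiple of some $f_w$ to such a combination can only increase $\Phi$, by the monotonicity of $\mathcal Z$. It follows that, for nonnegative coefficients,

$$
\alpha f_x+\sum_w\alpha'_wf_w=\sum_z\beta_zf_z
\quad\Longrightarrow\quad
\frac{\alpha}{c(x)}\le\sum_z\frac{\beta_z}{c(z)} . \tag{7}
$$

I will also use the fact that a nonnegative variable $r$ with a log-concave density satisfies [10]

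$$
\mathbb E r^2\le2(\mathbb Er)^2 . \tag{8}
$$

This applies to any sum of components of $p^*$.

The other ingredient is a reflection argument. Suppose we have at least two disjoint pairs of states $(y^+,y^-)$, all with the same difference $f_{y^+}-f_{y^-}$. Put

$$
r_y=p^*(y^+)+p^*(y^-),\qquad V_y=\frac{p^*(y^+)-p^*(y^-)}{r_y},
$$

and condition on all the $r_y$ and on the probabilities of the unpaired states. The $V_y$ are then distributed as independent uniform variables on $[-1,1]$, conditioned on one equation $\sum_y r_yV_y=\sigma$. The density of $V_y$ is proportional to $g(\sigma-r_yv)$, where $g$ is the density of the sum of the other, unconditioned, terms. Since $g$ is even and log-concave, the conditional mean of $V_y$ is nonnegative whenever $\sigma\ge0$.

I use two such pairings. Let $x^j$ denote $x$ with unit $j$ reset to $1$. First, pair the states that differ only in having $x_j=a$ or $x_j=a'$, where $a<a'$. Here $\sigma=\pi_j(a)-\pi_j(a')\ge0$, so

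$$
c(x)\ \text{is nonincreasing in each } x_j. \tag{9}
$$

Second, for $q=2$ and $j<i$, pair the states that differ only in having $(x_j,x_i)=(2,1)$ or $(1,2)$. Here $\sigma=(m_i-m_j)/2\ge0$, so

$$
c(x^j)\le c(x^i)\qquad\text{when } x_j=x_i=2 . \tag{10}
$$

The first pairing, which has at least four pairs, also controls fluctuations. Given $V_{y'}=v'$ as well, the density of $V_y$ is proportional to $\bar g(\sigma-r_{y'}v'-r_yv)$ for a log-concave $\bar g$. This family decreases in likelihood ratio order as $v'$ increases, so the conditional covariance of $V_y$ and $V_{y'}$ is nonpositive. (This is a case of a standard negative dependence result [11].) Now let $T$ be any set of states having $x_j=a>1$, and put $W_T=\sum_{x\in T}[p^*(x^j)-p^*(x)]$. Its conditional mean is nonnegative, and its conditional variance is at most the sum of $r_y^2$ over the corresponding pairs. Averaging, and using (8), gives

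$$
\mathbb E|W_T|\le\sum_{x\in T}\big[c(x^j)-c(x)\big]+\Big(2\sum_{x\in T}\big[c(x^j)+c(x)\big]^2\Big)^{1/2}. \tag{11}
$$

Two linear identities now turn (7) into local information. Let $o=(1,\dots,1)$. The first identity is $(n-1)f_x+f_o=\sum_jf_{x^j}$, which gives

$$
\sum_j\delta_j(x)\le1,\qquad \delta_j(x)\equiv1-\frac{c(x)}{c(x^j)}\in[0,1). \tag{12}
$$

For the second, let $o_{ja}$ be the state that differs from $o$ only in having $x_j=a$, and put $\lambda_{ja}=1/c(o_{ja})$. If $x_j=a>1$, then $f_x+f_o=f_{x^j}+f_{o_{ja}}$, and so

$$
\frac1{c(x)}\le\frac1{c(x^j)}+\lambda_{ja}. \tag{13}
$$

Iterating (13), and using (9) for the lower bound, we obtain for $x\ne o$

$$
\max_{j:\,x_j>1}\lambda_{jx_j}\le\frac1{c(x)}\le\sum_{j:\,x_j>1}\lambda_{jx_j}. \tag{14}
$$

Equation (1) follows quickly. Let $\mathcal O$ be the set of states with $s_A=-1$. Each $x\in\mathcal O$ has $x_l=2$ for some $l\ge i$. By (10), $\delta_j(x)\le\delta_l(x)$ for all $j<i$. By (12), the sum of these $\delta_j$ is at most $1-\delta_l$. Therefore

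$$
\sum_{j<i}\big[c(x^j)-c(x)\big]=c(x)\sum_{j<i}\frac{\delta_j}{1-\delta_j}\le c(x).
$$

For $j<i$, the quantity to be bounded is

$$
\epsilon_j\equiv m_j-\langle s_js_A\rangle=2\sum_{x\in\mathcal O}\big[c(x^j)-c(x)\big]\ge0 .
$$

Summing the previous inequality over $\mathcal O$ gives $\sum_{j<i}\epsilon_j\le2c(\mathcal O)=1-\langle s_A\rangle$. Finally, if $j<j'<i$, then $\epsilon_{j'}-\epsilon_j$ is four times the sum of $c(x^{j'})-c(x^j)$ over the $x\in\mathcal O$ with $x_j=x_{j'}=2$. This is nonnegative by (10). Hence $(i-j)\epsilon_j\le\sum_{j'<i}\epsilon_{j'}$, which completes the proof of (1).

For general $q$, the units cannot be ordered in advance, so I let the centroid supply an order. List the $\mathcal C$ pairs $(j,a)$ with $a\ge2$ by nondecreasing $\lambda_{ja}$. By (9), ties can be broken so that each unit's values appear in increasing order. Let the $t$th entry belong to unit $i_t$ and have value $\lambda_t$. Let $h_j(t)-1$ be the number of entries of unit $j$ among the first $t$, and define nested boxes and their shells by

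$$
B_t=\prod_j\{1,\dots,h_j(t)\},\qquad D_t=B_t\setminus B_{t-1},\qquad D_0=B_0=\{o\}.
$$

For $t\ge1$, the shell $D_t$ is the part of $B_t$ in which unit $i_t$ takes its largest allowed value. By (9) and (14), every state of $B_t$ has centroid weight at least $1/(\min(t,n)\lambda_t)$. These weights sum to at most one, so

$$
c(x)\le\frac1{\lambda_t}\le\frac{\min(t,n)}{|B_t|}\qquad(x\in D_t,\ t\ge1). \tag{15}
$$

If $x\in D_t$ and $j\ne i_t$, then $x^j\in D_t$ too. Equations (13) and (15) then give $c(x^j)\le2c(x)$, so (12) yields

$$
\sum_{j\ne i_t}\big[c(x^j)-c(x)\big]\le2c(x)\qquad(x\in D_t,\ t\ge1). \tag{16}
$$

Thus the total variation of the centroid across a shell, summed over all free directions, is at most twice the shell's weight.

To prove (3), we may assume $k\le n/2$, since its left side never exceeds two. Let $p^t$ be the restriction of $p^*$ to $D_t$, with total mass $w_t$. Let $\tilde p$ be the mixture that gives weight $w_t$ to the uniform distribution on $B_t$. Let $R_j^t$ be the operation of resampling unit $j$ uniformly from $\{1,\dots,h_j(t)\}$. Applying $R^t_j$ for every $j\in A$ turns $p^t_A$ into the $t$th term of $\tilde p_A$. Each $R^t_j$ is a contraction in $\ell^1$, so telescoping gives

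$$
\|p^*_A-\tilde p_A\|_1\le\sum_{j\in A}\sum_{t\ge1}\big\|p^t_A-R^t_jp^t_A\big\|_1 . \tag{17}
$$

A term with $j=i_t$ is at most $2w_t$. For $j\ne i_t$, use the inequality $\sum_a|g_a-g_{\rm av}|\le2\sum_a|g_a-g_1|$, where $g_{\rm av}$ is the mean of the numbers $g_a$. This bounds the term by $2\sum_T|W_T|$. Here $T$ runs over the sets obtained by fixing, within $D_t$, the values of all units in $A$, with $x_j>1$.

Put $H=\prod_{l\notin A}h_l(t)$. There are at most $|B_t|/H$ such sets, each containing at most $H$ states. By (15), the square roots in (11) sum over these sets to at most

$$
\frac{|B_t|}{H}\cdot\sqrt{8H}\,\frac{t}{|B_t|}=\sqrt8\;t\,H^{-1/2}.
$$

No such sets occur unless $j$ belongs to $E_t=\{l:h_l(t)\ge2\}$. Note that $H\ge2^{|E_t\setminus A|}$ and $t/(q-1)\le|E_t|\le t$.

Now choose $A$ uniformly among sets of size $k$. A given unit $j$ lies in $A$ with probability $k/n$. Conditional on this, each other unit lies outside $A$ with probability at least $1/2$. Convex functions of a sample sum have no larger mean without replacement than with replacement [12]. For $j\in E_t$, the conditional mean of $2^{-|E_t\setminus A|/2}$ is therefore at most $\beta^{|E_t|-1}$, where $\beta=(1+2^{-1/2})/2<1$. Inserting (11) and (16) into (17), we obtain

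$$
\binom nk^{-1}\sum_{|A|=k}\mathbb E\|p^*_A-\tilde p_A\|_1
\le\frac kn\Big[2+4+2\sqrt8\sum_{t\ge1}t^2\beta^{\,t/(q-1)-1}\Big]\equiv C'_q\,\frac kn . \tag{18}
$$

The three contributions come from the terms with $j=i_t$, the first sum in (11), and the square root in (11), respectively.

It remains to compare $\tilde p$ with $p^L$. Let $\tau(u)$ be the nondecreasing function that equals $t$ on an interval of length $w_t$, and put $\tilde K_j(u)=h_j(\tau(u))$. Then $\tilde p$ has the form (2), with the nondecreasing functions $\tilde K_j$ in place of $K_j$. For any distribution of this form, the marginals determine these functions, because

$$
\big|\{u:K_j(u)\ge a\}\big|=a\,\pi_j(a)+\sum_{a'>a}\pi_j(a') .
$$

The same identity relates $\tilde K_j$ to the marginal $\tilde\pi_j$ of $\tilde p$. Subtracting the two and summing over $a$ gives $\int|K_j-\tilde K_j|\,du\le2q\|\pi_j-\tilde\pi_j\|_1$. The marginals of $p^*$ are exactly the $\pi_j$, so (18) with $k=1$ implies

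$$
\mathbb E\sum_j\int_0^1|K_j-\tilde K_j|\,du\le2qC'_q . \tag{19}
$$

Using the same $u$ in both mixtures shows that $\|\tilde p_A-p^L_A\|_1\le2\sum_{j\in A}\int|K_j-\tilde K_j|\,du$. Averaging over $A$ and adding (18) proves (3), with constant $(1+4q)C'_q$.

For (4), draw $u$ uniformly, and then draw $x$ from $p^*$ conditioned on $D_{\tau(u)}$. The resulting state has distribution $p^*$. Put $\xi=-\log\big(p^*(x)|B_{\tau(u)}|\big)$. By (8) and (15),

$$
\mathbb Ee^{\xi}=\sum_t\frac{|D_t|}{|B_t|}\le\mathcal C+1,
\qquad
\mathbb Ee^{-\xi}\le2\sum_t\sum_{x\in D_t}c(x)^2|B_t|\le2n .
$$

Since $|\xi|\le\log(1+e^\xi)+\log(1+e^{-\xi})$, Jensen's inequality gives $\mathbb E|\xi|\le\log(\mathcal C+2)+\log(2n+1)$. Moreover, $\log|B_{\tau(u)}|=\sum_j\log\tilde K_j(u)$. By (19), this differs from $\sum_j\log K_j(u)$ by at most $2qC'_q$ on average. This proves (4). Averaging over $x$ and $u$ inside the absolute value gives (5).

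These results can now be set against maximum entropy inference. The product distribution has entropy $\sum_jS(\pi_j)$, and $\Lambda(\pi_j)<S(\pi_j)$ unless $\pi_j$ is uniform [8]. For a population of biased units, almost every consistent distribution thus falls short of the maximum entropy by an extensive amount. For example, a neuron that fires with probability $\nu\le1/2$ contributes just $2\nu$ bits.

Equation (4) also determines the rank–frequency curve. Let $q=2$, and suppose that the empirical distribution of the $m_j$ converges to a continuous distribution function $F$ on $[0,1]$, with $F(0)=0$. Since $\sum_j\log_2K_j(u)$ counts the units with $m_j<u$, the law of $-n^{-1}\log_2p^*(x)$ converges in probability to the law of $F(u)$. By continuity, this limit gives positive weight to every subinterval of $(0,1)$. Fix $0<\varepsilon<\alpha<1$. With probability tending to one, the states with probabilities between $2^{-\alpha n}$ and $2^{-(\alpha-\varepsilon)n}$ then carry a total weight bounded away from zero. Their number is therefore at least a constant times $2^{(\alpha-\varepsilon)n}$. Normalization supplies the matching upper bound, and so

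$$
\#\{x:p^*(x)\ge2^{-\alpha n}\}=2^{\alpha n+o(n)}\quad\text{in probability}. \tag{20}
$$

This is Zipf's law, with exponent one, over the entire exponential range of ranks. Hidden variables are a known source of this law [13]. Here the hidden variable is produced by the uniform ensemble itself.

The case of equal magnetizations, $m_j=m\in(0,1)$, allows a comparison by squared error. By symmetry all the $\lambda_t$ coincide, so (14) and (15) give $c(x)\le n2^{-n}$ for every $x\ne o$. Write $M(x)=n^{-1}\sum_js_j$. The constraints imply $m=p^*(o)+\sum_{x\ne o}p^*(x)M(x)$. At most $2^{n+1}e^{-n\varepsilon^2/2}$ states have $|M|>\varepsilon$, so

$$
\mathbb E|p^*(o)-m|\le\varepsilon+2ne^{-n\varepsilon^2/2}\qquad\text{for every }\varepsilon>0 . \tag{21}
$$

The other components have total variance at most $n2^{-n}$, by (8). The centroid's expected squared error therefore tends to zero. That of the product distribution, whose components all tend to zero, tends to $m^2$.

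The same example shows that (1) is sharp. To see this, I use an exact counterpart of the saddle point formula of Ref. [2]. Like (6), it holds for any linearly independent constraints that admit a strictly positive solution. Let $\gamma$ be a supergradient of $\log\mathcal Z$ at $b$, and put $\ell(x)=\gamma\cdot f_x$. Monotonicity of $\mathcal Z$ gives $\ell\ge0$, and homogeneity gives $\gamma\cdot b=d$. Concavity bounds the integrand in (6) by $\mathcal Z(b)e^{-\theta\ell(x)}$. Thus

$$
0\le c(x)\ell(x)\le1,\qquad\sum_x\big[1-c(x)\ell(x)\big]=\mathcal C+1 . \tag{22}
$$

If the constraints are invariant under permutations of the units, we may average $\gamma$ so that $\ell$ is invariant too.

For equal magnetizations, this gives $\ell=\ell_0+\ell_1|x|$, where $|x|$ counts the negative spins. By (21) and (22), $0\le\ell_0\le1/c(o)=O(1)$, and $\ell_1\langle|x|\rangle=d-\ell_0$. Since $n-2|x|$ sums to zero over all states, (22) also gives $|\langle\ell\,(n-2|x|)\rangle|\le n(n+1)$. Consequently $\langle|x|(n-2|x|)\rangle=O(n^22^{-n})\langle|x|\rangle$. Now

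$$
\sum_{i\ne j}\big(m-\langle s_is_j\rangle\big)=2\big\langle|x|(n-2|x|+1)\big\rangle,\qquad 2\langle|x|\rangle=n(1-m),
$$

and therefore

$$
m-\langle s_is_j\rangle=\frac{1-m}{n-1}\,\big[1+O(n^22^{-n})\big]. \tag{23}
$$

Both upper bounds in (1) are thus attained, for $A=\{n\}$ and $j=1$, up to exponentially small corrections. The order $1/n$ in (3) is likewise optimal for every fixed $k\ge2$.

Finally, (22) shows that the fair-coin component survives when pair correlations are also measured. Prescribe $\langle s_j\rangle=m$ and $\langle s_is_j\rangle=\rho$ for all $i\ne j$, where $0<m<1$ and $m^2<\rho<1$ are fixed. A mixture of independent models with magnetizations $\pm\sqrt\rho$ is a strictly positive solution. I claim that, under the centroid, the law of $M$ converges as $n\to\infty$ to

$$
\begin{cases}
\big(1-\frac{m^2}{\rho}\big)\,\delta_0+\frac{m^2}{\rho}\,\delta_{\rho/m}, & \rho\le m,\\[4pt]
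(1-\rho)\,\delta_0+\frac{\rho+m}{2}\,\delta_{1}+\frac{\rho-m}{2}\,\delta_{-1}, & \rho\ge m,
\end{cases} \tag{24}
$$

where $\delta_z$ now denotes a point mass at $z$. Triple correlations of distinct spins therefore tend to $\min(m,\rho^2/m)$. The maximum entropy model instead concentrates on $M=\pm\sqrt\rho$ [14], and gives $m\rho$.

To prove (24), note that now $\ell=Q(M)$ for a polynomial $Q$ of degree at most two. It is nonnegative on the grid of possible values of $M$, which has spacing $2/n$. Its maximum on this grid is at least $\langle\ell\rangle=d\sim2^n$. Call a grid point low if $Q\le d/n^4$ there. For large $n$ there cannot be three low points, since Lagrange interpolation would give $|Q|\le3d/n^2$ on $[-1,1]$.

Suppose there are two low points, $M_1$ and $M_2$. Then $Q$ equals $\kappa(M-M_1)(M-M_2)$ plus a linear term of size at most $2d/n^3$, and so $|\kappa|\ge d/5$. At every other grid point the quadratic term has size at least $4d/(5n^2)$, so it must be positive there. The two low points are therefore either adjacent or equal to $\pm1$.

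Away from the low points, (22) gives $c(x)\le n^4/d$. By the count preceding (21), the states there with $|M|>\varepsilon$ carry vanishing weight. Every subsequential limit of the law of $M$ is thus supported on a set of the form $\{0,M_*\}$, or on $\{-1,0,1\}$. It also has mean $m$ and second moment $\rho$. In the first case these moments force $M_*=\rho/m$, which requires $\rho\le m$. In the second they force weights $(\rho\pm m)/2$ at $\pm1$, which requires $\rho\ge m$. The two laws agree when $\rho=m$, and (24) follows.

To summarize, treating all distributions with given marginals as equally likely amounts, for many variables, to adopting the hidden variable model (2). The centroid and almost every member of the solution set share its low-order statistics on most sets of units. Almost every member also has the entropy (5) and, for continuously spread magnetizations, obeys Zipf's law.

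These statements describe the uniform ensemble, and they make no claim about real neurons. They show that this ensemble builds in strong common fluctuations, which may help explain why maximum entropy fitted the retinal data of Ref. [7] better as the groups grew. With pair correlations prescribed, I have treated only the homogeneous case. The limiting centroid for general pair correlations remains open.

---

[1] E. Schneidman, M. J. Berry, R. Segev, and W. Bialek, Nature **440**, 1007 (2006).

[2] J. Landy, *Statistical mechanics of inference*, arXiv:1310.2598 (2013).

[3] J. B. Paris, *The Uncertain Reasoner's Companion* (Cambridge University Press, 1994).

[4] A. Barvinok, Combin. Probab. Comput. **19**, 517 (2010).

[5] S. Dittmer, H. Lyu, and I. Pak, Trans. Amer. Math. Soc. **373**, 8313 (2020).

[6] T. Obuchi, S. Cocco, and R. Monasson, J. Stat. Phys. **161**, 598 (2015).

[7] U. Ferrari, T. Obuchi, and T. Mora, Phys. Rev. E **95**, 042321 (2017); arXiv:1612.02807.

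[8] C. T. Li, *Discrete layered entropy, conditional compression and a tighter strong functional representation lemma*, arXiv:2501.13736 (2025).

[9] K. Ball, Studia Math. **88**, 69 (1988). For functions that need not be even, see S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies* (AMS, 2014), Sec. 2.5.

[10] S. Karlin, F. Proschan, and R. E. Barlow, Pacific J. Math. **11**, 1023 (1961).

[11] B. Efron, Ann. Math. Statist. **36**, 272 (1965); K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).

[12] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963), Theorem 4.

[13] D. J. Schwab, I. Nemenman, and P. Mehta, Phys. Rev. Lett. **113**, 068102 (2014).

[14] J. H. Macke, M. Opper, and M. Bethge, Phys. Rev. Lett. **106**, 208102 (2011).
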